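# Sequential Optimality Conditions with Few Nearby Subgradients for Multi-composed Functions and Bilevel Multiobjective Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how many of the subgradients in a sequential optimality condition must be taken away from the point under study. We consider convex programs on $\mathbb R^m$ whose objective and inequality constraints are built from finitely many finite convex functions by monotone composition. Without constraint qualifications, it suffices to move the subgradients along $m$ chains of compositions, hence at most $m$ per layer, and this bound is sharp. For subanalytic data the chains can be chosen so that, for all large bounds on the multipliers, the least attainable error increases by at most a constant factor. The first result fails for extended-valued functions, and the second fails without subanalyticity. We apply both to bilevel multiobjective fractional problems with an extremal value function and finite convex inequality constraints.

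**Keywords** Sequential optimality conditions · Multi-composed functions · Helly's theorem · Subanalytic functions · Bilevel programming · Multiobjective fractional programming

## 1 Introduction

In a bilevel problem with extremal value function, the follower affects the leader only through the optimal value of a parametric program. Shimizu and Ishizuka [1] gave necessary conditions for such problems. Aboussoror and Adly [2] and Wang and Zhang [3] characterized their solutions by duality, under constraint qualifications.

Laghdir [4] removed the qualifications and allowed fractional objectives. With inequality constraints, the problem reads

$$(\mathcal{BMFP})\quad \text{v-}\min\Big\{\Big(\frac{f_i(x,v(x))}{g_i(x,v(x))}\Big)_{i=1}^p : x\in A,\ h_j(x,v(x))\le0,\ j=1,\dots,s\Big\},$$

where $A\subseteq\mathbb R^m$ and $v(x)=\min\{f(x,y):y\in B\}$. The conditions in [4] rest on the sequential calculus of Thibault [5], developed further in [6, 7]. Each function is subdifferentiated along its own sequence of nearby points, so the number of sequences grows with the number of functions. We ask how many of these subgradients really have to leave the nominal point, and how much accuracy is lost by keeping the others there.

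We answer both questions for monotone multi-compositions of finite convex functions.

- It suffices to move the subgradients along $m$ chains of compositions, whatever the number of functions (Theorem 1).
- For subanalytic functions, in particular semialgebraic or real-analytic ones, suitable $m$ chains also preserve the optimal rate at which the error decreases as the multipliers grow (Theorem 2).
- Subanalyticity cannot be omitted. For every $q$ there is a program in the plane containing a sum of $q$ terms with the following property. If $j\ge1$ of the terms are moved, the least error with multipliers of size at most $M$ has order exactly $M^{-j}$ (Example 2).

For $(\mathcal{BMFP})$ with finite data, it follows that only the follower and at most $m$ of the $2p+s+1$ objects $f_i,g_i,h_j,A$ need nearby points.

Several earlier results are related. Approximate Karush-Kuhn-Tucker conditions [8, 9] use one sequence of points, but evaluate all functions along it. Correa, Hantoute and López [10] keep one summand at the nominal point under a one-sided qualification. Ben-Tal, Ben-Israel and Zlobec [11], Wolkowicz [12] and Scott [13] avoid limits by adding directions of constancy or by restricting the functions to a suitable flat.

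The closest result is the reduction of a convex program to $m$ constraints by Helly's theorem; see Levin [14]. It gives the bound $m$ when no constraint is a sum or a composition, and we use it as well. It says nothing about the functions inside a constraint, and exposing them through auxiliary variables raises the dimension by one per function. Our main new tool is an averaging inequality along curves (Lemmas 3 and 4), which separates the chains without raising the dimension. We know of no earlier version of Theorems 1 and 2 for compositions.

Section 2 collects the background. Section 3 proves the calculus rules and shows their limits. Section 4 treats $(\mathcal{BMFP})$.

## 2 Preliminaries

We use the notation and standard facts of [15]. Norms are Euclidean and $r_+:=\max\{r,0\}$. If $G$ is finite and convex, its directional derivative $G'(z;\cdot)$ is the support function of $\partial G(z)$. For $\zeta\in\partial G(z)$ we put

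$$E_G(z,\zeta;\bar z):=G(\bar z)-G(z)-\langle\zeta,\bar z-z\rangle\ge0 .$$

For a nonempty closed convex set $A$, we write $\delta_A$, $N_A$, $d_A$ and $\Pi_A$ for its indicator function, normal cone, distance function and metric projection. One has

$$\partial d_A(z)=\{\zeta\in N_A(\Pi_Az):\ \|\zeta\|\le1,\ \langle\zeta,z-\Pi_Az\rangle=d_A(z)\}.\tag{1}$$

In particular, $E_{d_A}(z,\zeta;\bar x)=\langle\zeta,\Pi_Az-\bar x\rangle$ for $\bar x\in A$.

**Definition 1** Consider the minimization of $(\mathcal F_1,\dots,\mathcal F_p)$ on a set $\mathcal A$. A point $\bar x\in\mathcal A$ is

- *efficient* if no feasible point improves one objective without worsening another;
- *weakly efficient* if no feasible point strictly improves all objectives;
- *properly efficient* [16] if there is $\alpha>0$ such that $\max_i(\mathcal F_i(\bar x)-\mathcal F_i(x))\le\alpha\max_i(\mathcal F_i(x)-\mathcal F_i(\bar x))_+$ for all $x\in\mathcal A$.

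**Proposition 1** *Let $D,C_1,\dots,C_r$ be convex subsets of an $n$-dimensional linear space, with $0\in C_i$ for all $i$. If $D$ misses $\bigcap_iC_i$, then it misses the intersection of at most $n$ of the $C_i$.*

*Proof* By Helly's theorem, at most $n+1$ of the given sets have empty intersection. One of them must be $D$. □

A function is *subanalytic* if its graph is subanalytic. A *Puiseux germ* is a function of small $\varepsilon\ge0$ given by a convergent power series in $\varepsilon^{1/n}$, for some integer $n\ge1$.

**Proposition 2** ([17, 18]) *Semialgebraic sets and bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets. This class is stable under first-order definitions, and its subsets of $\mathbb R$ are finite unions of points and intervals. The germs at $0^+$ of bounded globally subanalytic functions are exactly the Puiseux germs.*

## 3 Sequential Subdifferential Calculus with Few Nearby Subgradients

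We describe a multi-composition by the following data:

- a set of *nodes* $V=\{1,\dots,k\}$ and, for each $a\in V$, a set of *predecessors* $\pi(a)\subseteq\{1,\dots,a-1\}$;
- convex functions $G_a:\mathbb R^m\times\mathbb R^{\pi(a)}\to\mathbb R$, nondecreasing in the variables indexed by $\pi(a)$;
- an objective node $o\in V$ and a set $J\subseteq V$ of constraint nodes.

Define recursively

$$z_a(x):=\big(x,(\Phi_c(x))_{c\in\pi(a)}\big),\qquad\Phi_a(x):=G_a(z_a(x)),$$

and let $\Omega:=\{x:\Phi_j(x)\le0,\ j\in J\}$. Sums are obtained by taking $G_a$ linear.

A *chain* is a nonempty set $\{a_1,\dots,a_r\}$ with $a_i\in\pi(a_{i+1})$ for $i<r$. If the nodes are arranged in layers, with predecessors in earlier layers, a chain meets each layer at most once.

Fix $\bar x\in\Omega$ and $x^*\in\mathbb R^m$, and put $\bar z_a:=z_a(\bar x)$. We shall characterize the inclusion $x^*\in\partial(\Phi_o+\delta_\Omega)(\bar x)$.

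**Definition 2** A *certificate* consists of points $y_a$, subgradients $\zeta_a=(\xi_a,(\zeta_{ac})_{c\in\pi(a)})\in\partial G_a(y_a)$ for $a\in V$, and multipliers $t_j\ge0$ with $t_j\Phi_j(\bar x)=0$ for $j\in J$. Put $t_c:=0$ for $c\notin J$. Define nonnegative weights by the backward recursion

$$\omega_c:=\mathbf 1_{\{c=o\}}+t_c+\sum_{a:\,c\in\pi(a)}\omega_a\zeta_{ac},\tag{2}$$

and set

$$\xi:=\sum_a\omega_a\xi_a,\qquad e:=\sum_a\omega_aE_{G_a}(y_a,\zeta_a;\bar z_a).$$

The *size* of the certificate is $\sum_jt_j$ and its *error* is $e+\frac12\|\xi-x^*\|^2$. It *moves only* $I\subseteq V$ if $y_a=\bar z_a$ for all $a\notin I$. We denote by $\gamma_I(M)$ the infimum of the errors of the certificates of size at most $M$ that move only $I$.

The terms of $e$ are nonnegative. Thus $e\to0$ collects into one limit the side conditions that appear in the last group of limits of [4, Theorem 2].

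In the lemmas and proofs of this section we discard the inactive constraints, which changes neither the certificates nor the subdifferential at $\bar x$. We also translate so that $\bar x=0$, $\bar z_a=0$ and $G_a(0)=0$.

Put $G_a^\flat:=G_a'(0;\cdot)$. This function is sublinear, has the monotonicity of $G_a$, and satisfies $G_a^\flat\le G_a$. For $I\subseteq V$, define $z_a^I$ and $\Phi_a^I$ as above, with $G_c^\flat$ in place of $G_c$ for every $c\notin I$. Finally, let

$$F^I:=\Phi_o^I-\langle x^*,\cdot\rangle,\qquad Q^I:=F^I+\tfrac12\|\cdot\|^2,\qquad H^I:=\max\{0,\ \Phi_j^I\ (j\in J)\}.$$

*Remark 1* The functions $\Phi_a^I,F^I,Q^I,H^I$ are finite and convex, vanish at $0$, and increase with $I$. The set $\{Q^\emptyset\le0\}$ is compact. Moreover, $x^*\in\partial(\Phi_o+\delta_\Omega)(0)$ if and only if $F^V\ge0$ on $\{H^V=0\}$.

The first lemma is a penalty argument of a standard kind.

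**Lemma 1** *Let $I\subseteq V$, and for $M\ge0$ let $x_M$ be the minimizer of $Q^I+MH^I$.*

*(a) One has $\gamma_I(M)=-Q^I(x_M)-MH^I(x_M)$. The infimum is attained by a certificate with $\xi=x^*-x_M$ and $y_a=z_a^I(x_M)$ for $a\in I$. In particular, $\|x_M\|^2\le2\gamma_I(M)$.*

*(b) As $M\to\infty$, $H^I(x_M)\to0$. Moreover, $\gamma_I(M)\to0$ if and only if $F^I\ge0$ on $\{H^I=0\}$.*

*Proof* (a) For a certificate that moves only $I$, the subgradient inequality gives

$$\Phi_a^I(x)\ge\langle\zeta_a,z_a^I(x)\rangle-E_{G_a}(y_a,\zeta_a;0).\tag{3}$$

For $a\notin I$, this holds because $G_a^\flat$ is the support function of $\partial G_a(0)$. Multiplying by $\omega_a$, summing and using (2), we get

$$\Phi_o^I(x)+\sum_jt_j\Phi_j^I(x)\ge\langle\xi,x\rangle-e.\tag{4}$$

If the size is at most $M$, it follows that $Q^I+MH^I\ge-e-\frac12\|\xi-x^*\|^2$.

Conversely, the subdifferential formula for a maximum gives $t_j\ge0$ with $\sum_jt_j\le M$ and $\sum_jt_j\Phi_j^I(x_M)=MH^I(x_M)$, such that

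$$x^*-x_M\in\partial\Big(\Phi_o^I+\sum_jt_j\Phi_j^I\Big)(x_M).$$

Write $G_a^I$ for $G_a$ if $a\in I$ and for $G_a^\flat$ otherwise. By monotonicity, $(x_M,(\Phi_a^I(x_M))_a)$ solves

$$\min_{x,u}\Big\{u_o+\sum_jt_ju_j-\langle x^*-x_M,x\rangle:\ G_a^I\big(x,(u_c)_{c\in\pi(a)}\big)\le u_a,\ a\in V\Big\}.$$

This program satisfies Slater's condition, since the $u_a$ can be chosen large one after another. Its Kuhn-Tucker conditions give $\omega_a\ge0$ and $\zeta_a\in\partial G_a^I(z_a^I(x_M))$ satisfying (2) and $\xi=x^*-x_M$.

For $a\notin I$, sublinearity gives $\zeta_a\in\partial G_a(0)$ and $\Phi_a^I(x_M)=\langle\zeta_a,z_a^I(x_M)\rangle$. We therefore have a certificate of the stated form for which (3) and (4) are equalities at $x_M$. Its error is $-Q^I(x_M)-MH^I(x_M)$.

(b) Since $Q^I(x_M)+MH^I(x_M)\le0$, the points $x_M$ are bounded and $H^I(x_M)\to0$. Suppose that $F^I\ge0$ on $\{H^I=0\}$. Every cluster point $x$ then satisfies $\frac12\|x\|^2\le Q^I(x)\le0$. Hence $x_M\to0$ and $\gamma_I(M)\le-Q^I(x_M)\to0$.

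If instead $F^I(x)<0=H^I(x)$ for some $x$, then $\gamma_I(M)\ge-Q^I(\tau x)>0$ for a fixed small $\tau>0$ and all $M$. □

*Remark 2* In [4], the analogue of (2) is required only in the limit. This cannot improve the order of the error. Suppose that nonnegative weights satisfy (2) up to a vector $\rho$. Then (4) changes by at most $L\|\rho\|\|x\|$ on $\{Q^\emptyset\le0\}$, where $L$ depends only on the data. Hence $\gamma_I(M)\le e+\|\xi-x^*\|^2+L^2\|\rho\|^2$.

We now introduce the averaging operators. A *mean* is a nonzero, nonnegative, finitely supported measure $\mu$ on $(0,1]$ of total mass at most one. Its moments are $[\mu]_i:=\sum_r\mu(\{r\})r^i$. It acts on germs $w$ at $0^+$ by

$$(\mu w)(\varepsilon):=\sum_r\mu(\{r\})\,w(r\varepsilon).$$

An inequality between germs is understood to hold for all small $\varepsilon>0$. Means preserve such inequalities, they commute, and a composition of means is a mean. If $G$ is convex and $G(0)=0$, then

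$$G(\mu w)\le\mu[G(w)].\tag{5}$$

The next construction uses a truncation of the discrete log-normal measure known from the Stieltjes moment problem.

**Lemma 2** *For every integer $N\ge1$ and every $\theta>0$ there are means $\mu,\nu_1,\dots,\nu_N$ such that, for $l=1,\dots,N$,*

$$[\nu_l]_i=[\mu]_i\quad(0\le i<l),\qquad[\nu_l]_l<\theta[\mu]_l .$$

*Proof* For $\sigma\in(0,1)$ and $j=0,\dots,N$, let $\mu_j$ be the mass $\sigma^{j^2}$ placed at $\sigma^{2(N-j)}$. Then

$$[\mu_j]_i=\sigma^{2iN-i^2}\,\sigma^{(i-j)^2}.$$

Put $\mu:=\sum_{j=0}^N\mu_j$ and $\nu_l:=\sum_{j<l}c_j\mu_j$, where the $c_j$, which depend on $l$, solve

$$\sum_{j<l}\sigma^{(i-j)^2}c_j=\sum_{j=0}^N\sigma^{(i-j)^2},\qquad0\le i<l.$$

As $\sigma\to0$, the matrix tends to the identity and the right-hand sides tend to $1$. So the system is solvable for small $\sigma$, and $c_j\to1$. The moments of order less than $l$ agree, while

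$$\frac{[\nu_l]_l}{[\mu]_l}\le\sum_{j<l}c_j\sigma^{(l-j)^2}\to0.$$

Fix a small $\sigma$ and divide all the measures by their common mass. □

**Lemma 3** *Let $G$ be finite and convex with $G(0)=0$, let $G^\flat:=G'(0;\cdot)$, and let $w$ be a germ. Assume that either (i) $w$ is constant, or (ii) $w$ and $G(w)$ are Puiseux germs and $w(0)=0$. Then for every $\theta\in(0,1)$ there is a mean $\mu$ with*

$$G(\mu w)\le\mu\big[(1-\theta)G^\flat(w)+\theta G(w)\big].\tag{6}$$

*Proof* (i) Let $\mu$ be a mass $\tau$ at $1$. If $G(w)=G^\flat(w)$, take $\tau=1$. Otherwise take $\tau$ small and use $G(\tau w)/\tau\to G^\flat(w)$.

(ii) After a substitution $\varepsilon\mapsto\varepsilon^n$, which carries means to means, we may assume that $w$ and $G(w)$ are analytic at $0$. The components of $w$ and the germ $G(w)$ span a finite-dimensional space. Germs with distinct orders of vanishing are linearly independent. Hence the nonzero elements of this space have orders in $\{1,\dots,N\}$ for some $N$. Take $\mu,\nu_1,\dots,\nu_N$ from Lemma 2.

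Suppose that (6) fails along a sequence $\varepsilon_n\downarrow0$. Choose $\zeta_n\in\partial G((\mu w)(\varepsilon_n))$. After passing to a subsequence, $\zeta_n\to\zeta\in\partial G(0)$. The function $\Delta:=G-\langle\zeta,\cdot\rangle$ is convex, nonnegative and zero at $0$. Since $\langle\zeta,\cdot\rangle\le G^\flat$, we reach a contradiction once we prove that

$$\Delta(\mu w)\le\theta\,\mu[\Delta(w)]\quad\text{at }\varepsilon_n\text{ for large }n.\tag{7}$$

If $\Delta(w)$ is identically zero, (7) follows from (5). Otherwise $\Delta(w(\varepsilon))=c\varepsilon^l+o(\varepsilon^l)$ with $c>0$ and $1\le l\le N$. The equality of the lower moments gives $\mu w-\nu_lw=O(\varepsilon^l)$. By the subgradient inequality and (5), we have at $\varepsilon_n$

$$\Delta(\mu w)\le\Delta(\nu_lw)+\langle\zeta_n-\zeta,\mu w-\nu_lw\rangle\le c[\nu_l]_l\,\varepsilon_n^l+o(\varepsilon_n^l).$$

The right-hand side of (7) equals $c\theta[\mu]_l\,\varepsilon_n^l+o(\varepsilon_n^l)$. Since $[\nu_l]_l<\theta[\mu]_l$, (7) follows. □

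*Remark 3* In case (ii), a single atom is not enough, even for semialgebraic $G$. Let

$$G(w):=\max_{0\le r\le1}(2rw_2-r^2w_1-r^4),\qquad w(\varepsilon):=(\varepsilon,\varepsilon^2).$$

Then $G^\flat=0$ and $\tau\varepsilon^3-\varepsilon^4\le G(\tau w(\varepsilon))\le\tau\varepsilon^3$. So $G(\tau w)\sim\tau G(w)$ for every fixed $\tau>0$.

For $a\in V$, put

$$\Gamma_a:=\max\{\Phi_a^P:\ P\text{ is a chain with last node }a\}.$$

Thus $\Phi_a^\emptyset\le\Gamma_a\le\Phi_a$. The next lemma shows that, after averaging, single chains also bound $\Phi_a$ from above.

**Lemma 4** *Let $x$ be a germ in $\mathbb R^m$. Assume that either (i) $x$ is constant, or (ii) all $G_a$ are subanalytic and $x$ is a Puiseux germ with $x(0)=0$. Then for every $\theta\in(0,1)$ there is a mean $\mu$ such that*

$$\Phi_a(\mu x)\le\mu\big[(1-\theta)\Phi_a^\emptyset(x)+\theta\Gamma_a(x)\big]\qquad\text{for all }a\in V.\tag{8}$$

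*Proof* If (8) holds at a node for $\mu$, then by (5) it holds there for $\mu'\mu$, where $\mu'$ is any mean. Since means commute, it suffices to find a separate mean for each node and each $\theta$. We argue by induction on $a$.

Let $r:=|\pi(a)|$ and $\theta':=\theta/(r+1)$. Take a mean $\mu''$ that satisfies (8), with $\theta'$, at all predecessors of $a$. Let $w^0:=z_a^\emptyset(x)$. For $c\in\pi(a)$, let $w^c$ be obtained from $w^0$ by raising the coordinate indexed by $c$ to $\Gamma_c(x)$. We have

$$G_a^\flat(w^0)=\Phi_a^\emptyset(x),\qquad G_a(w^0)=\Phi_a^{\{a\}}(x)\le\Gamma_a(x),\qquad G_a(w^c)\le\Gamma_a(x).$$

For the last inequality, fix $\varepsilon$ and take a chain $P$ ending at $c$ that attains $\Gamma_c(x(\varepsilon))$. Then $P\cup\{a\}$ is a chain, and $G_a(w^c)\le\Phi_a^{P\cup\{a\}}(x)$ at $\varepsilon$ by monotonicity.

Put $w:=(1-r\theta')w^0+\theta'\sum_cw^c$. By convexity,

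$$G_a(w)\le\Gamma_a(x),\qquad G_a^\flat(w)\le(1-r\theta')\Phi_a^\emptyset(x)+r\theta'\Gamma_a(x).$$

Lemma 3 applies to $G_a$ and $w$; in case (ii) this follows from Proposition 2. Used with $\theta'$, it gives a mean $\mu'$ such that

$$G_a(\mu'w)\le\mu'\big[(1-\theta)\Phi_a^\emptyset(x)+\theta\Gamma_a(x)\big].$$

Let $\mu:=\mu'\mu''$. The first block of $w$ is $x$, and its coordinate indexed by $c$ is $(1-\theta')\Phi_c^\emptyset(x)+\theta'\Gamma_c(x)$. The induction hypothesis, monotonicity and (5) therefore give

$$\Phi_a(\mu x)\le G_a(\mu w)\le\mu''[G_a(\mu'w)].$$

This proves (8) at $a$. □

We can now prove the two main results.

**Theorem 1** *One has $x^*\in\partial(\Phi_o+\delta_\Omega)(\bar x)$ if and only if there are a union $I$ of at most $m$ chains and a sequence of certificates that move only $I$, such that*

$$y_{a,n}\to\bar z_a\quad(a\in I),\qquad\xi_n\to x^*,\qquad e_n\to0 .$$

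*Proof* Sufficiency follows by passing to the limit in (4), written for $I=V$.

Conversely, suppose that $F^V\ge0$ on $\{H^V=0\}$. We claim that

$$H^P(x)=0\text{ for all chains }P\quad\Longrightarrow\quad F^\emptyset(x)\ge0.\tag{9}$$

Suppose that $x$ violates (9). Choose $\theta\in(0,1)$ so small that

$$(1-\theta)\Phi_o^\emptyset(x)+\theta\Gamma_o(x)<\langle x^*,x\rangle.$$

Lemma 4(i) gives a positive multiple $\mu x$ of $x$ with $F^V(\mu x)<0$ and $H^V(\mu x)=0$, a contradiction.

By (9), the convex set

$$D:=\{x:\ F^\emptyset(x)<0,\ H^\emptyset(x)=0\}$$

misses the intersection of the convex sets $\{H^P=0\}$, each of which contains $0$. Apply Proposition 1 in $\operatorname{span}D$. It selects at most $\dim\operatorname{span}D\le m$ chains with the same property. Let $I$ be their union. By Remark 1, $F^I\ge0$ on $\{H^I=0\}$. Lemma 1 with $M=n$ provides the certificates. □

**Corollary 1** *Let $C_1,\dots,C_r\subseteq\mathbb R^m$ be closed and convex, $\bar x\in\bigcap_iC_i$ and $x^*\in N_{\bigcap_iC_i}(\bar x)$. There are $w_{i,n}\in C_i$ and $w_{i,n}^*\in N_{C_i}(w_{i,n})$ with*

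$$w_{i,n}\to\bar x,\qquad\sum_iw_{i,n}^*\to x^*,\qquad\langle w_{i,n}^*,w_{i,n}-\bar x\rangle\to0,$$

*such that $w_{i,n}\equiv\bar x$ for all but at most $m-1$ indices $i$. The number $m-1$ is sharp.*

*Proof* Take the functions $d_{C_i}$ as constraint nodes and $0$ as objective, so that chains are singletons. The set $D$ lies in the closure of each cone $\mathbb R_+(C_i-\bar x)$. An interior point $x$ of $D$ would belong to all these cones and satisfy $\langle x^*,x\rangle>0$, which is impossible. As $D$ is convex and invariant under positive scaling, $\dim\operatorname{span}D\le m-1$. The proof of Theorem 1 and (1) give the sequences.

For sharpness, take $C_i=\{x:x_i^2\le x_m\}$ for $i<m$, $C_m=\{x:x_m\le0\}$, $\bar x=0$ and $x^*=(1,\dots,1,0)$. For $i<m$, only a normal to $C_i$ at a point other than $0$ can have a nonzero $i$th coordinate. □

**Theorem 2** *Assume that all $G_a$ are subanalytic and that $x^*\in\partial(\Phi_o+\delta_\Omega)(\bar x)$. Then there are a union $I$ of at most $m$ chains and a constant $C$, both depending on the data, $\bar x$ and $x^*$, such that*

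$$\gamma_V(M)\le\gamma_I(M)\le C\gamma_V(M)\qquad\text{for all large }M.$$

*Proof* The first inequality is immediate. For $\varepsilon\ge0$, a set $I\subseteq V$ and a family $\mathcal P$ of chains, put

$$\beta_I(\varepsilon):=\max\{-Q^I(x):\ H^I(x)\le\varepsilon\},$$

$$\kappa_{\mathcal P}(\varepsilon):=\max\{-Q^\emptyset(x):\ Q^P(x)\le0,\ H^P(x)\le\varepsilon\ \ (P\in\mathcal P)\}.$$

Write $\kappa$ when $\mathcal P$ consists of all chains. All maximizers, and all the points $x_M$, lie in the compact set $\{Q^\emptyset\le0\}$. By Proposition 2, the functions $\beta_I$, $\kappa_{\mathcal P}$ and $\gamma_I$ are globally subanalytic.

*Step 1: choice of the chains.* Fix $\varepsilon>0$. Apply Proposition 1 to $\{-Q^\emptyset>\kappa(\varepsilon)\}$ and the sets $\{Q^P\le0,\ H^P\le\varepsilon\}$. It gives a family $\mathcal P$ of at most $m$ chains with $\kappa_{\mathcal P}(\varepsilon)=\kappa(\varepsilon)$. There are finitely many families, so by Proposition 2 one of them works for all small $\varepsilon>0$. Let $I$ be its union.

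A maximizer for $\beta_I(\varepsilon)$ satisfies $Q^I\le0$, so it is feasible for $\kappa_{\mathcal P}(\varepsilon)$. Since $Q^\emptyset\le Q^I$, we obtain

$$\beta_I(\varepsilon)\le\kappa(\varepsilon)\qquad\text{for small }\varepsilon>0.\tag{10}$$

*Step 2: comparison with the original problem.* Let $x(\varepsilon)$ be the maximizer for $\kappa(\varepsilon)$. It is unique by strong convexity, and hence is a Puiseux germ. Its limit $x$ at $0$ satisfies $Q^\emptyset(x)\le0$ and $H^P(x)=0$ for all chains $P$. By (9), $x=0$. In particular, $\kappa(\varepsilon)\to0$.

Apply Lemma 4(ii) with $\theta=\frac12$. At the constraint nodes it gives

$$H^V((\mu x)(\varepsilon))\le[\mu]_1\varepsilon\le\varepsilon.$$

At the objective node, add (5) for the function $\frac12\|\cdot\|^2-\langle x^*,\cdot\rangle$. This gives

$$Q^V(\mu x)\le\mu\Big[\tfrac12Q^\emptyset(x)+\tfrac12\max_PQ^P(x)\Big]\le-\tfrac12\mu\kappa .$$

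For $r\in(0,1]$, the point $rx(\varepsilon)$ is feasible for $\kappa(r\varepsilon)$, so $\kappa(r\varepsilon)\ge r\kappa(\varepsilon)$. Consequently

$$\beta_V(\varepsilon)\ge\tfrac12[\mu]_1\kappa(\varepsilon)\qquad\text{for small }\varepsilon>0.\tag{11}$$

*Step 3: return to the multipliers.* Put $C_0:=2/[\mu]_1$. By (10) and (11), $\beta_I(\varepsilon)\le C_0\beta_V(\varepsilon)$ for small $\varepsilon>0$. This also holds at $\varepsilon=0$, because (10) forces $\beta_I(0)=0$.

Take $\varepsilon:=H^I(x_M)$, which tends to $0$ as $M\to\infty$. For large $M$, Lemma 1 gives

$$\gamma_I(M)\le\beta_I(\varepsilon)-M\varepsilon\le C_0\big(\beta_V(\varepsilon)-(M/C_0)\varepsilon\big)\le C_0\gamma_V(M/C_0).$$

By Proposition 2, $\gamma_V(M)$ is either eventually zero or asymptotic to $cM^{-\alpha}$ with $c,\alpha>0$. In both cases the theorem follows. □

The following examples show that the bound is sharp, and that neither finiteness nor subanalyticity can be dropped.

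*Example 1* (a) Let $\psi(r):=r_+^2$. Consider the $m$ constraints $(\psi\circ\dots\circ\psi)(x_i)\le0$, with one node for each copy of $\psi$. Take objective $0$, $\bar x=0$ and $x^*=(1,\dots,1)$. If one node of the $i$th chain is not moved, the $i$th coordinate of $\xi$ is zero. So every node of $m$ disjoint chains must move.

(b) On $\mathbb R^2$, let $G(x):=\max\{-x_1,-\sqrt{x_2}\}$ for $x_2\ge0$, and $G(x):=+\infty$ otherwise. The origin minimizes the sum of $q$ copies of $G$ and $\delta_{\{x_2\le0\}}$. All subgradients of these summands have nonpositive first coordinate, and $\partial G(0)=\{-1\}\times(-\infty,0]$. A sum of subgradients can therefore tend to $0$ only if all $q$ copies are moved. For extended-valued functions there is thus no bound in terms of $m$.

*Example 2* Let $\rho(\tau):=0$ for $\tau\le0$ and $\rho(\tau):=\tau/\log(1/\tau)$ for $0<\tau\le\exp(-1)$, continued by its tangent line. This function is convex and $\rho'(0)=0$. Let $\Psi(r):=\exp(-1/r)$ with $\Psi(0):=0$. On $[0,\frac12]$ it is convex and $0\le\Psi'\le1$. Put

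$$K(x):=\max_{0\le r\le1/2}\{\Psi(r)x_1+\Psi'(r)(x_2-rx_1)\}.$$

The function $K$ is sublinear, and it is nondecreasing and $1$-Lipschitz in $x_2$. It equals $x_1\Psi(x_2/x_1)$ for $0<x_2\le x_1/2$. Similar flat behaviour is known from error bounds for the exponential cone [19].

Take objective $0$, $\bar x=0$, $x^*=(1,0)$ and the constraints

$$\underbrace{\rho(x_1)+\dots+\rho(x_1)}_{q\text{ separate nodes}}-x_2\le0,\qquad K(x)\le0.$$

Suppose that $I$ contains exactly $j\ge1$ copies of $\rho$. Then $H^I(x)=\max\{0,\ j\rho(x_1)-x_2,\ K(x)\}$. We claim that

$$\tfrac14(2M)^{-j}\le\gamma_I(M)\le(2/M)^j\qquad\text{for large }M.$$

For small $\tau=x_1>0$ and any $x_2$,

$$\tau^{1+1/j}=K(\tau,j\rho(\tau))\le K(x)+(j\rho(\tau)-x_2)_+\le2H^I(x).$$

Since $H^I(x)>0$ whenever $x_1>0$, Lemma 1 gives $x_M\to0$. If $\gamma_I(M)>0$, the first coordinate $\tau$ of $x_M$ is positive, and $\gamma_I(M)\le\tau-\frac M2\tau^{1+1/j}$. This forces $\gamma_I(M)\le\tau<(2/M)^j$. For the lower bound, evaluate $Q^I+MH^I$ at $(\tau,j\rho(\tau))$ with $\tau=(2M)^{-j}$.

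Thus one moved term certifies optimality, but each further moved term improves the exponent. The conclusion of Theorem 2 fails for $q\ge3$.

## 4 Sequential Optimality Conditions with Few Nearby Subgradients for $(\mathcal{BMFP})$

We return to $(\mathcal{BMFP})$ and denote its feasible set by $\mathcal A$. We assume the following:

- $A\subseteq\mathbb R^m$ is closed and convex, and $B\subseteq\mathbb R^d$ is nonempty, compact and convex;
- $f:\mathbb R^m\times\mathbb R^d\to\mathbb R$ is convex;
- $f_i,-g_i,h_j:\mathbb R^{m+1}\to\mathbb R$ are convex and nondecreasing in the last variable;
- $f_i(x,v(x))\ge0$ and $g_i(x,v(x))>0$ for $x\in\mathcal A$.

Unlike [4], we require the constraint functions to be finite, and we do not require monotonicity in $x$. A conic constraint $h(x,v(x))\in-K_s$ as in [4], with $h$ finite, can be written with the single function $d_{-K_s}\circ h$.

The function $v$ is finite and convex. For any optimal response $b\in B$ to $x$, one has (see [4, Lemma 3])

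$$\partial v(x)=\{\xi:\ (\xi,0)\in\partial f(x,b)+\{0\}\times N_B(b)\}.$$

Fix $\bar x\in\mathcal A$. Following Dinkelbach [20], put

$$\bar y:=(\bar x,v(\bar x)),\qquad\eta_i:=\frac{f_i(\bar y)}{g_i(\bar y)},\qquad\phi_i(x):=(f_i-\eta_ig_i)(x,v(x)).$$

**Proposition 3** ([4, Propositions 2–4])

*(a) The point $\bar x$ is efficient if and only if it minimizes $\sum_i\phi_i$ on $\{x\in\mathcal A:\phi_i(x)\le0,\ i=1,\dots,p\}$.*

*(b) It is weakly efficient if and only if it minimizes $\sum_i\lambda_i^0\phi_i$ on $\mathcal A$ for some $\lambda^0\in\mathbb R_+^p\setminus\{0\}$.*

*(c) Suppose that the denominators lie between two positive constants on $\mathcal A$. Then $\bar x$ is properly efficient if and only if the condition in (b) holds with some $\lambda^0\in\operatorname{int}\mathbb R_+^p$.*

The proofs in [4] use monotonicity only through the convexity of $\mathcal A$ and of the $\phi_i$, so they apply here.

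List the leader's functions as

$$(\psi_1,\dots,\psi_{2p+s}):=(f_1,\dots,f_p,-g_1,\dots,-g_p,h_1,\dots,h_s),$$

and give the set $A$ the index $0$. A *bilevel certificate* consists of

- weights $\lambda\in\mathbb R_+^p$ and multipliers $t\in\mathbb R_+^s$ with $t_jh_j(\bar y)=0$;
- points $y_k$ and subgradients $\zeta_k=(\xi_k,\theta_k)\in\partial\psi_k(y_k)$, where $\theta_k\in\mathbb R$;
- a point $x$ with $\xi_v\in\partial v(x)$, and a point $w\in A$ with $w^*\in N_A(w)$.

Put $(\omega_k)_k:=(\lambda,(\eta_i\lambda_i)_i,t)$ and $\omega_v:=\sum_k\omega_k\theta_k$, and set

$$\xi:=\sum_k\omega_k\xi_k+\omega_v\xi_v+w^*,$$

$$e:=\sum_k\omega_kE_{\psi_k}(y_k,\zeta_k;\bar y)+\omega_vE_v(x,\xi_v;\bar x)+\langle w^*,w-\bar x\rangle.$$

The size is $\sum_i\lambda_i+\sum_jt_j+\|w^*\|$ and the error is $e+\frac12\|\xi\|^2$. For $S\subseteq\{0,\dots,2p+s\}$, we speak of an *$S$-certificate* if

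$$y_k=\begin{cases}(x,v(x)),&k\in S,\\ \bar y,&k\notin S,\end{cases}\qquad w=\begin{cases}\Pi_Ax,&0\in S,\\ \bar x,&0\notin S.\end{cases}$$

**Theorem 3** *For $\Lambda\subseteq\mathbb R_+^p$, consider the following condition.*

*$(\mathcal C_\Lambda)$ There are a set $S$ with $|S|\le m$ and a sequence of $S$-certificates with $\lambda_n\in\Lambda$, $x_n\to\bar x$ and errors tending to zero.*

*(a) The point $\bar x$ is efficient if and only if $(\mathcal C_\Lambda)$ holds with $\Lambda=[1,\infty)^p$.*

*(b) It is weakly efficient if and only if $(\mathcal C_{\{\lambda^0\}})$ holds for some $\lambda^0\in\mathbb R_+^p\setminus\{0\}$.*

*(c) If the denominators lie between two positive constants on $\mathcal A$, it is properly efficient if and only if $(\mathcal C_{\{\lambda^0\}})$ holds for some $\lambda^0\in\operatorname{int}\mathbb R_+^p$.*

*Proof* In case (a), put $\lambda^0:=(1,\dots,1)$. Form a multi-composition with the following nodes:

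- $v$ and $d_A$, without predecessors;
- the functions $\psi_k$, each with predecessor $v$;
- the linear nodes $\phi_i=\psi_i+\eta_i\psi_{p+i}$;
- the linear objective node $\sum_i\lambda_i^0\phi_i$.

The constraint nodes are $d_A$, the $h_j$ and, in case (a), the $\phi_i$. Each minimization property in Proposition 3 then says that $0\in\partial(\Phi_o+\delta_\Omega)(\bar x)$.

Let $\lambda_i$ be the weight that (2) assigns to $\phi_i$. It equals $\lambda_i^0$, plus the multiplier of $\phi_i$ in case (a). The weights of $\psi_k$ and $v$ are then $\omega_k$ and $\omega_v$. The linear nodes contribute nothing to $e$.

By (1), a subgradient $\zeta\in\partial d_A(z)$ with multiplier $t_0$ gives $w=\Pi_Az$ and $w^*=t_0\zeta$, with $\|w^*\|\le t_0$. Conversely, every pair $(w,w^*)$ arises in this way with $z=w$ and $t_0=\|w^*\|$. So the two kinds of certificates can be converted into each other without changing the error. Apart from the additive constant $\sum_i\lambda_i^0$ in the bilevel size, neither conversion increases the size.

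Sufficiency now follows from (4). For necessity, take $I$ from Theorem 1 and add $v$ to it, which cannot increase $\gamma_I$. A chain contains at most one of the nodes $d_A,\psi_1,\dots,\psi_{2p+s}$. So the set $S$ of their indices that occur in $I$ has at most $m$ elements. Since $v\in I$, the certificates of Lemma 1(a) are $S$-certificates, and they have the required limits. □

**Theorem 4** *Assume that $A$, $B$, $f$ and all $f_i,g_i,h_j$ are subanalytic. Suppose that either $\bar x$ is efficient and $\Lambda=[1,\infty)^p$, or $\Lambda=\{\lambda^0\}$ with $\lambda^0$ as in Proposition 3(b). Let $\gamma(M)$ be the infimum of the errors of all bilevel certificates with weights in $\Lambda$ and size at most $M$, with no restriction on their points.*

*Then there are a set $S$ with $|S|\le m$ and a constant $C$ with the following property. For every large $M$, some $S$-certificate with weights in $\Lambda$ and size at most $M$ satisfies*

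$$e+\tfrac12\|\xi\|^2\le C\gamma(M),\qquad\|x-\bar x\|^2\le2C\gamma(M).$$

*Proof* By Proposition 2 and the compactness of $B$, the functions $v$ and $d_A$ are subanalytic. The conversions in the preceding proof give $\gamma(M)=\gamma_V(M-\sum_i\lambda_i^0)$. Take $I$ from Theorem 2, add $v$, and use the certificates of Lemma 1(a) as before. □

*Remark 4* Suppose that the $\psi_k$ are sums of finite convex terms that are nondecreasing in the last variable. Giving each term its own node shows that at most $m$ terms in all need to move. For subanalytic data and terms, this again costs only a constant factor in the error.

We end the section by showing that the number $m$ cannot be lowered, and that the follower may have to move as well. The example satisfies all the hypotheses of [4].

*Example 3* Let $A=\mathbb R^m$, $B=[0,1]$, $s=m$, and

$$f(x,y)=x_m^2-\sum_{j<m}x_j+y,\qquad f_i(x,r)=1+x_m,\qquad g_i=1,$$

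$$h_j(x,r)=(x_j)_+^2\quad(j<m),\qquad h_m(x,r)=r_+^2 .$$

Then $v(x)=x_m^2-\sum_{j<m}x_j$ and $\mathcal A=\{0\}$, so $\bar x=0$ is efficient in all three senses.

Consider a sequence of bilevel certificates whose errors tend to zero and for which $\sum_i\lambda_i$ is bounded away from zero. The $m$th coordinate of $\xi$ is $\sum_i\lambda_i+2\omega_vx_m$, so $\omega_vx_m$ cannot tend to zero. This excludes $x\equiv\bar x$. It also excludes keeping $h_m$ at $\bar y$, which would give $\omega_v=0$.

Suppose that some $h_j$ with $j<m$ is kept at $\bar y$. The $j$th coordinate of $\xi$ is then $-\omega_v$, so $\omega_v\to0$. Since $\omega_vx_m^2\le e\to0$, we get $\omega_vx_m\to0$, a contradiction. Hence the follower and all $m$ constraint functions must move.

## 5 Conclusions

For monotone multi-compositions of finite convex functions on $\mathbb R^m$, sequential optimality conditions need nearby points only along $m$ chains, and this bound is sharp. For subanalytic data, suitable chains also retain the optimal rate of decrease of the error. For general finite convex data, the optimal rate may require every term of an arbitrarily long sum to move.

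For $(\mathcal{BMFP})$ with finite data, one sequence of leader decisions suffices. Only the follower and at most $m$ of the leader's data have to be evaluated along it, however many ratios and constraints there are.

The chains depend on the point and on the objective, and our proofs give no efficient procedure for finding them.
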